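# Supermodularity in Bounded-Shape Mean-Partition Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang and Hwang proved that the λ function of the mean-partition problem is supermodular when all part sizes are prescribed. They left open the labeled bounded-shape model, in which each size ranges over an interval. We show that supermodularity can fail in that model, and we extend their theorem to two classes of bounds: those with at most one distinct nondegenerate interval, and those whose upper bounds and widths are oppositely ordered. Among bounds in which every nondegenerate interval occurs at least twice, these are exactly the ones that give supermodularity for all data sequences of all feasible lengths. We also prove supermodularity for convex data whenever the lower and upper bounds are similarly ordered.

**Key words:** mean-partition, bounded shape, supermodular

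## 1. Introduction

Write $[p]=\{1,\dots,p\}$. A real function $\lambda$ on the subsets of $[p]$ is *supermodular* if
$$\lambda(I\cup J)+\lambda(I\cap J)\ge\lambda(I)+\lambda(J)\quad\text{for all }I,J\subseteq[p],$$
and *strictly supermodular* if, in addition, equality occurs only when one of $I,J$ contains the other. We abbreviate $K\cup\{i\}$ to $K+i$. By telescoping, supermodularity is equivalent to
$$\lambda(K+i+j)+\lambda(K)\ge\lambda(K+i)+\lambda(K+j)\quad\text{for all }K\text{ and distinct }i,j\notin K,\tag{1.1}$$
and strict supermodularity is equivalent to strict inequality in (1.1).

Suppose $\lambda(\emptyset)=0$. A permutation $\sigma$ of $[p]$ gives a vector $\lambda_\sigma$ whose coordinate $\sigma_k$ is $\lambda(\{\sigma_1,\dots,\sigma_k\})-\lambda(\{\sigma_1,\dots,\sigma_{k-1}\})$. The convex hull $H^\lambda$ of these vectors is the *permutation polytope*. The *core* $C^\lambda$ consists of the vectors $x$ with $\sum_{i\in I}x_i\ge\lambda(I)$ for all $I$, with equality for $I=[p]$. Much of the interest in supermodularity comes from a result of Shapley [8].

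**THEOREM 1.** *If $\lambda$ is supermodular, then $H^\lambda=C^\lambda$, and the vertices of this polytope are the vectors $\lambda_\sigma$.*

In a partition problem, the indices of real numbers $\theta_1\le\dots\le\theta_n$ are divided into nonempty parts $\pi_1,\dots,\pi_p$. The vector $(|\pi_1|,\dots,|\pi_p|)$ is the *shape* of the partition. In the *labeled bounded-shape model*, integers $1\le L_i\le U_i$ are given, and a partition is feasible if $L_i\le|\pi_i|\le U_i$ for all $i$. We always assume that $n$ is feasible, meaning $\sum L_i\le n\le\sum U_i$. The *single-shape model* is the case in which $L_i=U_i$ for all $i$.

For the sum-partition problem, $\lambda(I)$ is the least possible total of the numbers in the parts indexed by $I$. Its supermodularity was proved by Gao et al. [5] for a single shape and by Hwang, Liao and Chen [6] for labeled bounded shapes. The mean-partition problem, studied by Anily and Federgruen [1] and by Chang, Hwang and Rothblum [4], concerns the averages of the parts. Here
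$$\lambda(I)=\min_{\pi\text{ feasible}}\ \sum_{i\in I}\frac1{|\pi_i|}\sum_{j\in\pi_i}\theta_j.\tag{1.2}$$
The main theorem of Chang and Hwang [3, Theorem 4] says that (1.2) is supermodular for a single shape. They also decided four other models, leaving only the labeled bounded-shape model open. We know of no later work that decides it.

Call $[L_i,U_i]$ the *range* of part $i$ and $w_i=U_i-L_i$ its *width*. A part, or its range, is *flexible* if its width is positive. Consider two conditions on the bounds.

- **(C1)** All flexible parts have the same range. The sizes of the other parts are arbitrary.
- **(C2)** $(U_i-U_j)(w_i-w_j)\le0$ for all $i,j$.

A single shape satisfies both. Condition (C2) also covers all bounds with a common width, and all bounds with a common upper bound.

In this paper we prove that either condition makes $\lambda$ supermodular for every $n$ and $\theta$ (Theorem 4). In general the open question has a negative answer, already for $p=3$ and $n=5$. Moreover, if every flexible range occurs at least twice, then supermodularity for every $n$ and $\theta$ forces (C1) or (C2) (Theorem 7). This determines all the families of ranges to which the theorem of Chang and Hwang extends (Corollary 8).

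More bounds are allowed when $\theta$ is restricted. Call the bounds *consistent* if the parts can be numbered so that $L_1\le\dots\le L_p$ and $U_1\le\dots\le U_p$. We prove that $\lambda$ is supermodular for all consistent bounds when $\theta$ is a convex sequence (Theorem 10). For data obtained by sampling one continuous function at every $n$, convexity is also necessary for this conclusion (Theorem 11).

## 2. Supermodularity

For $X\subseteq[p]$, let $L(X)$, $U(X)$ and $w(X)$ denote sums over $X$, and write $x^+=\max\{x,0\}$. Put $D=U([p])-n$, so that the feasible values of $n$ correspond to the integers $0\le D\le w([p])$. Define
$$g(X)=\max\{L(X),U(X)-D\}=L(X)+(w(X)-D)^+=U(X)-D+(D-w(X))^+.\tag{2.1}$$
Then $g(\emptyset)=0$ and $g([p])=n$. For $i\notin X$, the increment $g(X+i)-g(X)$ lies in $[L_i,U_i]$ and is nondecreasing in $X$. In particular, $g$ is supermodular. (It is the sum-partition function of [6] for $\theta\equiv1$.)

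For integers $0\le s<e\le n$, let
$$M(s,e)=\frac{\theta_{s+1}+\dots+\theta_e}{e-s}.$$
This is nondecreasing in both $s$ and $e$. Given an ordering of a set $I$, let $I_k$ consist of its first $k$ elements. The *sizes* of the ordering are the numbers $g(I_k)-g(I_{k-1})$, and its *value* is
$$\sum_{k=1}^{|I|}M\big(g(I_{k-1}),g(I_k)\big).$$

We begin with a formula for $\lambda$. Its second assertion reflects the existence of a majorizing shape for consistent bounds, an idea used for sum-partition problems in [2, 7].

**LEMMA 2.** *$\lambda(I)$ is the least value of an ordering of $I$. If $L_i$ and $U_i$ are both nondecreasing along some ordering of $I$, then that ordering attains the minimum.*

*Proof.* Take a feasible partition with shape $s$, and order $I$ by nondecreasing $s_i$. By the rearrangement inequality, as in [3, Lemma 2], the sum of the means of the parts in $I$ is at least $\sum_kM(s(I_{k-1}),s(I_k))$. Every $X$ satisfies $s(X)\ge L(X)$ and $s(X)\ge n-U([p]\setminus X)=U(X)-D$. Thus $s(X)\ge g(X)$, and the sum is at least the value of the ordering.

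Conversely, extend any ordering of $I$ to an ordering of $[p]$. Its sizes form a feasible shape. Assigning consecutive blocks of indices to the parts in this order realizes the value of the given ordering.

Finally, if $L_i$ and $U_i$ are nondecreasing along the ordering, then $I_k$ minimizes both $L$ and $U$, and hence $g$, among the $k$-subsets of $I$. □

For an integer $t\ge1$, let $\theta^t$ be the sequence with $\theta^t_j=0$ for $j\le t$ and $\theta^t_j=1$ for $j>t$. For this sequence, an ordering with sizes $m_1,\dots,m_r$ has value $r-F_t(m_1,\dots,m_r)$, where
$$F_t(m_1,\dots,m_r)=\sum_{k=1}^r\min\left\{1,\frac{(t-m_1-\dots-m_{k-1})^+}{m_k}\right\}.\tag{2.2}$$
Thus $F_t$ counts, fractionally, the blocks that fit into the first $t$ positions. Let $f_t(I)$ denote (2.2) for the ordering of $I$ by increasing index.

**LEMMA 3.** *Suppose $U_1\le\dots\le U_p$ and $w_1\ge\dots\ge w_p$. If $i<j$ and $i,j\notin K$, then*
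$$f_t(K+i+j)-f_t(K+i)\le f_t(K+j)-f_t(K).\tag{2.3}$$

*Proof.* The hypotheses give $L_1\le\dots\le L_p$. Keeping $D$ fixed in (2.1), introduce an auxiliary last index with range $[R,R]$, where $R>\max\{t,U_p\}$. This preserves the hypotheses, and adding the new index to a set changes $f_t$ by at most $t/R$. Since we may let $R\to\infty$, it suffices to prove (2.3) when $K$ contains the auxiliary index.

Put
$$X_0=K,\qquad X_1=K+j,\qquad X_2=K+i,\qquad X_3=K+i+j,$$
and let $X_{\nu,h}$ consist of the $h$ smallest elements of $X_\nu$. Let $A_\nu$, $B_\nu$ and $G_\nu$ be the functions on $[0,|X_\nu|]$ that are linear between consecutive integers and take the values $L(X_{\nu,h})$, $U(X_{\nu,h})$ and $g(X_{\nu,h})$ at $h$. Then $z_\nu=f_t(X_\nu)$ is the unique solution of $G_\nu(z_\nu)=t$. We must show that $z_3-z_2\le z_1-z_0$.

For $h\le|X_\nu|$, the $h$-th element of $X_{\nu+1}$ is at most that of $X_\nu$. Consequently $L(X_{\nu,h})$, $U(X_{\nu,h})$ and $g(X_{\nu,h})$ are nonincreasing in $\nu$, whereas $w(X_{\nu,h})$ is nondecreasing in both $\nu$ and $h$. In particular,
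$$z_0\le z_1\le z_2\le z_3.$$
Set $x_\nu=A_\nu(z_\nu)$ and $y_\nu=B_\nu(z_\nu)$. By (2.1), $t-x_\nu$ is the value at $z_\nu$ of the linear interpolation of $h\mapsto(w(X_{\nu,h})-D)^+$. Likewise $t+D-y_\nu$ is the value at $z_\nu$ of the interpolation of $h\mapsto(D-w(X_{\nu,h}))^+$. Therefore
$$t\ge x_0\ge x_1\ge x_2\ge x_3,\qquad y_0\le y_1\le y_2\le y_3\le t+D.\tag{2.4}$$

Let $P=\{k\in K:k<j\}$ and $r=|P|$. The functions $G_2$ and $G_3$ agree on $[0,r+1]$. If $z_3\le r+1$, then $z_2=z_3$ and we are done. So assume $z_3>r+1$, that is, $g(P+i)<t$. The numbers
$$u_0=z_0-r,\qquad u_1=z_1-r-1,\qquad u_2=z_2-r-1,\qquad u_3=z_3-r-2$$
then satisfy $u_0,u_2>0$ and $u_1,u_3>-1$. Since $g$ is increasing, $G_2(r+1+u)\ge G_0(r+u)$ for $0\le u\le|K|-r$, and so $u_2\le u_0$. In this notation our goal is
$$u_0-u_1\le u_2-u_3.\tag{2.5}$$

List $K\setminus P$ as $k_1<k_2<\cdots$. Let $A$ be the continuous function on $[-1,|K|-r]$ with $A(0)=0$, slope $L_j$ on $[-1,0]$, and slope $L_{k_h}$ on $[h-1,h]$. Define $B$ in the same way from the upper bounds. Both functions are convex and strictly increasing, and
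$$\begin{aligned}
x_0-x_1&=A(u_0)-A(u_1)-L_j,&\quad x_2-x_3&=A(u_2)-A(u_3)-L_j,\\
y_0-y_1&=B(u_0)-B(u_1)-U_j,&\quad y_2-y_3&=B(u_2)-B(u_3)-U_j.
\end{aligned}\tag{2.6}$$

*Case (1): $x_1=t$.* By (2.4) and (2.6),
$$A(u_0)-A(u_1)=L_j\le A(u_2)-A(u_3).$$
Hence $\delta=u_2-u_3$ is positive. If $u_0-u_1>\delta$, then convexity and $u_0\ge u_2$ give
$$A(u_0)-A(u_1)>A(u_0)-A(u_0-\delta)\ge A(u_2)-A(u_2-\delta),$$
a contradiction. So (2.5) holds.

*Case (2): $y_2=t+D$.* Now (2.4) and (2.6) give
$$B(u_0)-B(u_1)\le U_j=B(u_2)-B(u_3),$$
and the argument of Case (1), applied to $B$, proves (2.5).

*Case (3): $x_1<t$ and $y_2<t+D$.* Put $q=\lfloor z_2\rfloor\ge r+1$. The two assumptions imply $w(X_{1,\lceil z_1\rceil})>D$ and $w(X_{2,q})<D$. By the monotonicity of $w(X_{\nu,h})$ we have $q<\lceil z_1\rceil$. It follows that
$$q<z_1\le z_2<q+1,\qquad w(X_{\nu,q})<D<w(X_{\nu,q+1})\quad(\nu=1,2).$$
Let $Z$ consist of the first $q-1$ elements of $K$, and let $k$ be the next element. Then $k>j$, $X_{1,q}=Z+j$ and $X_{2,q}=Z+i$, and $k$ comes next in both $X_1$ and $X_2$. For $\nu=1,2$,
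$$G_\nu(q)=L(X_{\nu,q}),\qquad G_\nu(q+1)=U(X_{\nu,q})+U_k-D.$$
So the slope of $G_\nu$ on $[q,q+1]$ is $m_\nu=U_k+w(X_{\nu,q})-D$, and
$$L_k<m_1\le m_2<U_k.$$
In particular, $k$ is not the auxiliary index, so $K$ has an element after $k$.

Put $\alpha=L_k-L_j$ and $\beta=U_k-U_j$. Then $0\le\beta\le\alpha<L_k$, because $w_k\le w_j$. Define
$$\gamma_\nu=\frac{(q+1-z_\nu)\alpha+(z_\nu-q)\beta}{m_\nu}\qquad(\nu=1,2).$$
Since $z_1\le z_2$ and $m_1\le m_2$, we have $0\le\gamma_2\le\gamma_1<1$. It remains to show that $z_1-z_0\ge\gamma_1$ and $z_3-z_2\le\gamma_2$.

For the first inequality, (2.1) gives
$$\begin{aligned}
G_0(q-1)&\ge L(Z)=G_1(q)+\alpha-L_k,\\
G_0(q)&\ge L(Z)+L_k=G_1(q)+\alpha,\\
G_0(q+1)&\ge U(Z)+2U_k-D=G_1(q+1)+\beta.
\end{aligned}$$
Let $E$ interpolate the three right-hand sides linearly on $[q-1,q+1]$. Its slopes $L_k$ and $m_1-\alpha+\beta$ are at most $m_1$, and $E(z_1)=t+m_1\gamma_1$. Hence $G_0(z_1-\gamma_1)\ge E(z_1-\gamma_1)\ge t$, which gives $z_0\le z_1-\gamma_1$.

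For the second inequality, note that $X_{3,q+1}=Z+i+j$, that every element of this set has lower bound at most $L_k$, and that $k$ comes next in $X_3$. Thus
$$\begin{aligned}
G_3(q)&\ge L(Z+i+j)-L_k=G_2(q)-\alpha,\\
G_3(q+1)&\ge U(Z+i+j)-D=G_2(q+1)-\beta,\\
G_3(q+2)&\ge U(Z+i+j)+U_k-D=G_2(q+1)-\beta+U_k.
\end{aligned}$$
Let $E'$ interpolate these right-hand sides on $[q,q+2]$. Its slopes $m_2+\alpha-\beta$ and $U_k$ are at least $m_2$, and $E'(z_2)=t-m_2\gamma_2$. Hence $G_3(z_2+\gamma_2)\ge E'(z_2+\gamma_2)\ge t$, which gives $z_3\le z_2+\gamma_2$. □

We can now prove the main theorem.

**THEOREM 4.** *If the bounds satisfy (C1) or (C2), then $\lambda$ is supermodular for every feasible $n$ and all $\theta_1\le\dots\le\theta_n$.*

*Proof.* Suppose (C2) holds. Number the parts by nondecreasing $U_i$, breaking ties by nonincreasing $w_i$. The hypotheses of Lemma 3 then hold, and by Lemma 2 the increasing ordering of each $I$ is optimal for every $\theta$. Put $d_t=\theta_{t+1}-\theta_t\ge0$. Since $\theta_j=\theta_1+\sum_td_t\theta^t_j$, and the value of an ordering is linear in $\theta$,
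$$\lambda(I)=\theta_n|I|-\sum_{t=1}^{n-1}d_tf_t(I).\tag{2.7}$$
Lemma 3 now yields (1.1). This includes the single-shape case.

Suppose (C1) holds. Let the flexible parts be $1,\dots,v$, and put $c_h=g([h])-g([h-1])$ for $h\le v$. Then $c_1\le\dots\le c_v$. Let $\mu$ be the function (1.2) for the single shape in which part $h\le v$ has size $c_h$ and the other parts keep their prescribed sizes. We know that $\mu$ is supermodular.

For $I\subseteq[p]$, obtain $I^*$ by replacing the flexible parts of $I$ with the first $|I\cap[v]|$ flexible parts. In every ordering of $I$, the $h$-th flexible part to appear has size $c_h$, and every other part has its prescribed size. So the sizes are a permutation of the sizes of $I^*$ in the single shape, and some ordering lists them in nondecreasing order. By Lemma 2,
$$\lambda(I)=\mu(I^*).$$

If at most one of $i,j$ is flexible, then $(K+i)^*$ and $(K+j)^*$ have intersection $K^*$ and union $(K+i+j)^*$, and (1.1) follows. If both are flexible, let $h<h'$ be the first two flexible parts outside $K^*$. Since $c_h\le c_{h'}$, Lemma 2 and the monotonicity of $M$ give $\mu(K^*+h)\le\mu(K^*+h')$. Therefore
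$$\begin{aligned}
\lambda(K+i)+\lambda(K+j)&=2\mu(K^*+h)\le\mu(K^*+h)+\mu(K^*+h')\\
&\le\mu(K^*)+\mu(K^*+h+h')=\lambda(K)+\lambda(K+i+j).\qquad\square
\end{aligned}$$

By Theorem 1, we obtain $H^\lambda=C^\lambda$ for all these bounds.

## 3. Other Bounds

We first answer the question left open in [3]. Take the ranges $[1,1]$, $[1,2]$, $[2,3]$, with $n=5$ and $\theta=(0,0,1,1,1)$. The feasible shapes are $(1,1,3)$ and $(1,2,2)$. Comparing the two gives
$$\lambda(\{3\})=0,\qquad\lambda(\{1,3\})=\tfrac12,\qquad\lambda(\{2,3\})=\tfrac23,\qquad\lambda(\{1,2,3\})=1.$$
Since $\frac12+\frac23>0+1$, the function $\lambda$ is not supermodular, although the bounds are consistent.

Neither $p$ nor $n$ can be smaller. By (1.2), $\lambda(I\cup J)\ge\lambda(I)+\lambda(J)$ for disjoint $I,J$, which settles $p\le2$. If $n\le p+1$, then every $U_i$ may be replaced by $\min\{U_i,2\}$, after which (C1) holds.

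The next two lemmas give the obstructions needed for a converse of Theorem 4. In each we choose $D$ with $0\le D\le w([p])$ and take $n=U([p])-D$. Once $D$ and $t$ are chosen, Lemma 2 shows that $\lambda(I)$ for $\theta=\theta^t$ depends only on the ranges of the parts in $I$.

**LEMMA 5.** *Let $a,a',b,b'$ be distinct parts, where $a,a'$ have the same range and $b,b'$ have the same range. If $0<w_a<w_b$ and $U_a<U_b$, then $\lambda$ is not supermodular for some feasible $n$ and some $\theta^t$.*

*Proof.* Take $D=2w_a$, $t=2L_a$ and $K=\{b,b'\}$. Put
$$m=U_b-w_a,\qquad\delta=m-L_a=U_b-U_a>0,\qquad s=g(\{b\})=\max\{L_b,U_b-2w_a\}<m.$$
From (2.1),
$$g(\{a\})=L_a,\qquad g(\{a,a'\})=t,\qquad g(\{a,b\})=L_a+m=t+\delta,\qquad g(K)=2m=t+2\delta.$$
An ordering that starts with $a,a'$ shows that $\lambda(K+a+a')\le2$.

In any ordering of $K+a$, the first block ends at or after $\min\{L_a,s\}$, the second ends at or after $t+\delta$, and so the third has mean 1. Hence
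$$\lambda(K+a)=\lambda(K+a')\ge1+\frac\delta\ell,\qquad\text{where }\ \ell=L_a+m-\min\{L_a,s\}=\max\{m,\ L_a+m-s\}.$$

The sizes of $K$ are $s$ and $2m-s$. If $s\le t$, then $\lambda(K)=2\delta/(2m-s)<2\delta/\ell$, because $s<m$ and $L_a<m$. If $s>t$, then $\ell=m$, and $\lambda(K)=2-t/s<2-t/m=2\delta/\ell$. In both cases
$$\lambda(K)+\lambda(K+a+a')<2+\frac{2\delta}\ell\le\lambda(K+a)+\lambda(K+a').\qquad\square$$

**LEMMA 6.** *Let $a,b,b',c$ be distinct parts, where $b,b'$ have the same range and $c$ has range $[m,m]$. If $L_a<L_b$, $U_a\le U_b$, $w_a\ge w_b>0$ and $m<U_b$, then $\lambda$ is not supermodular for some feasible $n$ and some $\theta^t$.*

*Proof.* Take $D=w_a+w_b$, $t=2L_b$ and $K=\{b,b'\}$. Put $\alpha=L_b-L_a$, so that $0<\alpha<L_b$. Write $f(I)=|I|-\lambda(I)$, which is the largest value of (2.2) over the orderings of $I$.

By Lemma 2, optimal sizes are $(L_b,L_b)$ for $K$ and $(L_a,L_b,U_b)$ for $K+a$. Every ordering of $K+c$ has sizes $L_b,L_b,m$ in some order, and the nondecreasing order is optimal. Thus
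$$f(K)=2,\qquad f(K+a)=2+\frac\alpha{U_b},\qquad f(K+c)=2+\left(1-\frac m{L_b}\right)^+.$$
So (1.1) fails if
$$f(K+a+c)>2+\frac\alpha{U_b}+\left(1-\frac m{L_b}\right)^+.\tag{3.1}$$

If $m\ge L_b$, the ordering $a,b,c,b'$ has sizes $(L_a,L_b,m,U_b)$. It gives $f(K+a+c)\ge2+\alpha/m$, and (3.1) follows from $m<U_b$.

If $m<L_b$, the ordering $a,c,b,b'$ has sizes $(L_a,m,L_b,U_b)$. It gives
$$f(K+a+c)\ge\begin{cases}3+(\alpha-m)/L_b&\text{if }\alpha\le m,\\ 3+(\alpha-m)/U_b&\text{if }\alpha>m.\end{cases}$$
Both expressions exceed $3+\alpha/U_b-m/L_b$, since $L_b<U_b$. □

**THEOREM 7.** *Suppose that every flexible range that occurs is the range of at least two parts. Then the following are equivalent.*

1. *$\lambda$ is supermodular for every feasible $n$ and every nondecreasing $\theta$.*
2. *$\lambda$ is supermodular for every feasible $n$ and every nondecreasing $\theta\in\{0,1\}^n$.*
3. *The bounds satisfy (C1) or (C2).*

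*Proof.* Theorem 4 shows that (3) implies (1), and (1) contains (2). Suppose (3) fails. Since (C2) fails, there are parts $x,y$ with $w_x<w_y$ and $U_x<U_y$. If some such pair has $w_x>0$, then Lemma 5 shows that (2) fails.

Otherwise the flexible parts satisfy (C2) among themselves, and some part $c$ has a prescribed size $m$ smaller than the upper bound of a flexible part. Choose a flexible part $b$ with $U_b$ largest and, subject to this, $w_b$ smallest. Then $m<U_b$. Since (C1) fails, some flexible part $a$ has a different range from $b$. The choice of $b$ and (C2) for the flexible parts give $U_a\le U_b$ and $w_a\ge w_b$. At least one of these inequalities is strict, so $L_a<L_b$. Now Lemma 6 shows that (2) fails. □

The repetition hypothesis cannot simply be omitted, since all bounds with $p=2$ give supermodularity. Also, Theorem 7 concerns all feasible $n$ together and does not decide each individual $n$.

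No repetition hypothesis is needed to classify models defined by a family of permitted ranges. The single-shape model is the one whose family is $\{[m,m]:m\ge1\}$.

**COROLLARY 8.** *Let $\mathcal R$ be any family of ranges. The function $\lambda$ is supermodular in every instance whose ranges belong to $\mathcal R$ if and only if $\mathcal R$ has at most one flexible member or every two members of $\mathcal R$ satisfy the inequality in (C2).*

*Proof.* Sufficiency follows from Theorem 4. If both conditions fail, then both fail for a subfamily of at most four ranges. Use each of those ranges twice and apply Theorem 7. □

For example, a common upper bound always gives supermodularity, but a common lower bound does not: the ranges $[1,2],[1,2],[1,3],[1,3]$ fall under Lemma 5.

## 4. Convex Sequences

Call $\theta$ *convex* if its gaps $d_j=\theta_{j+1}-\theta_j$ satisfy $0\le d_1\le\dots\le d_{n-1}$. For such sequences, (C2) can be weakened to consistency.

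**LEMMA 9.** *Let $\theta$ be convex. Let $s\ge0$ and $\ell\ge1$ be nondecreasing integer-valued set functions such that $s+\ell\le n$ and both $s$ and $s+\ell$ are supermodular. Then $I\mapsto M(s(I),s(I)+\ell(I))$ is nondecreasing and supermodular.*

*Proof.* Monotonicity follows from that of $M$. Put $N(x,y)=M(x,x+y)$. For integers $x\ge0$, $y\ge1$ with $x+y<n$,
$$N(x+1,y)-N(x,y)=\frac1y\sum_{h=1}^yd_{x+h},\qquad N(x,y+1)-N(x,y)=\frac1{y(y+1)}\sum_{h=1}^yh\,d_{x+h}.$$
The first expression is an average of gaps, and the second is half of a weighted average. Increasing $x$ does not decrease any of these gaps, and increasing $y$ brings in a gap at least as large as all the others. So both increments are nondecreasing in $x$ and $y$.

Let $v_0,v_1,v_2,v_3$ be the values of $(s,\ell)$ at $I\cap J$, $I$, $J$, $I\cup J$, and put $v=v_1+v_2-v_0$. By the supermodularity assumptions, the first coordinate and the coordinate sum of $v$ are at most those of $v_3$. Hence $N$ is defined at all lattice points between $v_0$ and $v$, and $N(v)\le N(v_3)$.

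Take an increasing lattice path from $v_0$ to $v_1$ and translate it by $v_2-v_0\ge0$. Comparing increments along the two paths gives
$$N(v_1)-N(v_0)\le N(v)-N(v_2)\le N(v_3)-N(v_2).\qquad\square$$

**THEOREM 10.** *If the bounds are consistent and $\theta$ is convex, then $\lambda$ is supermodular.*

*Proof.* Number the parts so that both bounds are nondecreasing. For $k\in[p]$ and $I\subseteq[p]$, put
$$h_k(I)=M\big(g(I\cap[k-1]),\ g((I\cap[k-1])+k)\big).$$
Lemma 2 gives $\lambda(I)=\sum_{k\in I}h_k(I)$. Both arguments of $M$ are nondecreasing and supermodular in $I$. Their difference is a positive increment of $g$, so it is nondecreasing too. By Lemma 9, each $h_k$ is nondecreasing and supermodular.

Let $i<j$ with $i,j\notin K$. Since $h_k$ depends only on the indices below $k$, the left side of (1.1) minus the right side equals
$$h_j(K+i)-h_j(K)+\sum_{k\in K}\big[h_k(K+i+j)+h_k(K)-h_k(K+i)-h_k(K+j)\big].\tag{4.1}$$
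This is nonnegative. □

Consistency cannot be dropped, even for $\theta_j=j$. Take the ranges $[1,3],[1,3],[3,3],[1,5]$, with $n=10$ and $K=\{3,4\}$. By Lemma 2, optimal sizes are $(1,3)$ for $K$ and $(1,3,3)$ for both $K+1$ and $K+2$. The shape $(1,1,3,5)$ is feasible. Hence
$$\lambda(K)+\lambda(K+1+2)\le4+15<10+10=\lambda(K+1)+\lambda(K+2).$$

The convexity hypothesis is exact in the following sense.

**THEOREM 11.** *Let $\varphi:[0,1]\to\mathbb R$ be continuous and nondecreasing. The sequences $\theta_j=\varphi(j/n)$ give a supermodular $\lambda$ for all $p$, all consistent bounds and all feasible $n$ if and only if $\varphi$ is convex.*

*Proof.* Sufficiency follows from Theorem 10. For necessity, fix positive rationals $x,h,\varepsilon$ with $\varepsilon<x$ and $x+2h+\varepsilon<1$. Let $R\to\infty$ through integers for which the counts below are integral, and take four groups of parts:

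- $(1-x-2h-\varepsilon)R^2$ parts with range $[1,1]$;
- a set $Q$ of $\varepsilon R$ parts with range $[1,R]$;
- a set $P$ of $hR$ parts with range $[R,R]$;
- a set $K$ of $(x+h/2)R$ parts with range $[R,2R]$.

These bounds are consistent in the order listed. Take $n=R^2$. Then $D=xR^2$ and $w(Q)\le D\le w(K)$, so $n$ is feasible.

For $a,b\in\{0,1\}$, let $I_{ab}$ consist of $K$, together with $P$ if $a=1$ and with $Q$ if $b=1$. By Lemma 2, the optimal blocks for $I_{ab}$ are as follows. First come $b\varepsilon R$ blocks of size 1. Blocks of size $R$ then run to position $(x+ah-b\varepsilon)R^2+O(R)$. After at most one block of intermediate size, blocks of size $2R$ run to position $(x+h+ah+b\varepsilon)R^2$.

Put $\Psi(u)=\int_0^u\varphi$. Since $\varphi$ is uniformly continuous, comparison with Riemann sums gives
$$\frac{\lambda(I_{ab})}R\longrightarrow b\varepsilon\varphi(0)+\tfrac12\Psi(x+ah-b\varepsilon)+\tfrac12\Psi(x+h+ah+b\varepsilon).$$
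Pass to this limit in $\lambda(I_{11})+\lambda(I_{00})-\lambda(I_{10})-\lambda(I_{01})\ge0$. Then divide by $\varepsilon/2$ and let $\varepsilon\to0$. The result is
$$\varphi(x)-2\varphi(x+h)+\varphi(x+2h)\ge0.$$
This holds for all positive rationals $x,h$ with $x+2h<1$. As $\varphi$ is continuous, it is convex. □

## 5. Strict Supermodularity

Chang and Hwang [3] observed that distinct $\theta$'s give strict supermodularity for a single shape. The same is true in both of our extensions.

**THEOREM 12.** *Under the hypotheses of Theorem 4 or Theorem 10, if $\theta_1<\dots<\theta_n$, then $\lambda$ is strictly supermodular.*

*Proof.* In the setting of Theorem 10, adding $i<j$ to $K$ strictly increases both arguments of $M$ in $h_j$. So $h_j(K+i)>h_j(K)$, and (4.1) is positive.

Under (C2), equation (2.7) expresses the difference between the two sides of (1.1) as $\sum_td_t\sigma_t$, where the numbers $\sigma_t\ge0$ do not depend on $\theta$. The bounds are consistent, so the previous paragraph applies to $\theta_j=j$ and gives $\sum_t\sigma_t>0$. Hence $\sum_td_t\sigma_t>0$ whenever all the $d_t$ are positive.

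In particular, the single-shape function $\mu$ in the proof of Theorem 4 is strictly supermodular. That proof therefore gives strict inequality in (1.1) under (C1) as well. □

The table collects the results for the labeled bounded-shape model. Each "Yes" is strict when the $\theta$'s are distinct.

| Bounds | $\theta$ | Supermodular for every feasible $n$ and every such $\theta$ |
|---|---|---|
| (C1) or (C2) | General | Yes |
| Neither, with each flexible range occurring at least twice | General, or 0–1 | No |
| Consistent | Convex | Yes |
| Consistent | General | Not always |
| Arbitrary | $\theta_j=j$ | Not always |
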